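# No Steps and No Names: Generalizing from $O(D)$ Tasks to $D^T$ under Outcome Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaining $T$ skills from a set of $D$ produces $D^T$ tasks. When training data show every intermediate step, about $D\log D$ random tasks are known to suffice for learning the whole family. When they show only final answers, the available bounds grow either with $D^T$ or with the size of the state space. We prove that, at every fixed depth, $\Theta(D)$ tasks are necessary and sufficient for small average error under outcome supervision, provided that the skills are drawn from a semi-random model. The bound does not grow with the number of states. The learner need not be told which skills a task uses, and the skills need not be invertible. The learner's modules can be arbitrary functions, with a constant factor more modules and states than the ground truth. The guarantee holds uniformly over all such libraries of modules, including those that fit only approximately. We also show that worst-case skills require nearly all $D^T$ tasks.

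## 1 Introduction

Language models solve many tasks that never appear in their training data. A common explanation is that tasks are assembled from a small set of reusable skills. Abedsoltan et al. (2025) made this quantitative. They asked whether training on $\tilde O(D)$ tasks can yield generalization to the $D^T$ compositions of $D$ skills, and proved that $D\ln(100DT)$ tasks suffice when every example includes its chain of thought (CoT).

Their proof identifies each skill from its observed inputs and outputs, so it does not apply to final answers alone. In that case they treat the family as $D^T$ unrelated tasks. Experiments also show a gap. Ramesh et al. (2024) found that Transformers generalize from 100 of 3125 compositions with intermediate outputs, and fail with 2000 compositions without them. This leaves a basic question open:

> *If a learner sees only final answers, and is not told how its training tasks were assembled, how many tasks does it need? Can this number be linear in the number of skills, however large each skill is?*

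Our starting point is an observation of Xue et al. (2026). The class of all maps on a finite set has no inductive bias, yet the class of their $k$-fold self-compositions does. For suitable $k$, a $k$-fold iterate that agrees with a cycle on all but one point must also agree on that point. Having to factor as a composition is what forces generalization.

We apply this idea to held-out tasks. Every module may be an arbitrary function, and we require only that each training task factor as a $T$-fold composition of modules from one shared library. We show that a library meeting this requirement must store the true skills almost entry by entry. What remains of its capacity is then too limited to single out the training tasks.

For skills on $n$ states and fixed depth, this improves the best bound we know of, $O(\min\{D^T,\,Dn\log n\})$ tasks, to the optimal $O(D)$. For $b$-bit states, it replaces $Db2^b$ by a quantity that does not depend on $b$.

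## 2 Related Work

**Generalization to unseen compositions.** The closest result is the CoT theorem of Abedsoltan et al. (2025). As in their setting, our tasks are unnamed and a new task is inferred from demonstrations. Ramesh et al. (2024) give a coupon-collector estimate for named tasks, which assumes that a skill is learned once it has been seen in each position. Pruthi et al. (2026) and Redhardt et al. (2025) measure the required number of tasks empirically. Schug et al. (2024) prove identifiability for modules combined linearly in a hypernetwork, and Kong et al. (2026) study the recovery of modules from reasoning traces.

**Outcome supervision and learning to learn.** Joshi et al. (2025) and Hanneke et al. (2026) bound the number of *examples* needed to learn an iterated generator from final answers, in terms of the dimension of the base class. General bounds on the number of *tasks* likewise depend on the capacity of the shared component (Baxter, 2000; Maurer et al., 2016). For unrestricted modules, that approach gives the $Dn\log n$ bound above.

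Our proof borrows two techniques. One is cell sampling from data-structure lower bounds (Siegel, 2004; Panigrahy et al., 2010; Larsen, 2012). The other reconstructs a near-optimal solution of a dense constraint problem from a small sample of it (Arora et al., 1995; Goldreich et al., 1998).

## 3 Composition Alone Can Yield Generalization from $O(D)$ Tasks

**Notation.** Fix integers $T,D\ge2$ and $K\ge1$. The *skills* are maps $z_1,\dots,z_D:[n]\to[n]$. A *task* is a word $w\in[D]^T$, with target $z_w=z_{w_T}\circ\cdots\circ z_{w_1}$. Inputs are uniform on $[n]$. The training tasks $S=(w_1,\dots,w_m)$ are drawn i.i.d. from a distribution $\mathcal P$, independently of the skills. We write $w_{jt}$ for the $t$-th skill of the $j$-th training task.

**The full class of libraries.** Let $\mathcal F$ consist of *all* tuples $F=(f_1,\dots,f_{KD})$ of maps $[Kn]\to[Kn]$. Thus $K$ measures overparameterization in both modules and states. A *program* $v\in[KD]^T$ computes $f_v=f_{v_T}\circ\cdots\circ f_{v_1}$. Define

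$$
\mathrm{err}(F,w)=\min_{v}\ \Pr_{x\in[n]}\big[f_v(x)\ne z_w(x)\big],
$$

$$
L_S(F)=\frac1m\sum_{j}\mathrm{err}(F,w_j),\qquad L_{\mathcal P}(F)=\mathbb E_{w\sim\mathcal P}\,\mathrm{err}(F,w).
$$

The training loss depends only on the input-output maps of the training tasks.

### 3.1 Worst-Case Skills Require Nearly Every Task

Some assumption on the skills is needed, because a state can record the whole task.

**Proposition 3.1.** *Let $\mathcal P$ be uniform. For every $d$ and $\varepsilon>0$, there are $n$ and a distribution over skills with the following property. Any learner given $m$ training tasks and $d$ demonstrations of a new task has expected error at least $1-m/D^T-\varepsilon$ on that task. This holds even if it knows the word of every task.*

*Proof.* Let $r=\lceil2(d+1)/\varepsilon\rceil$. The states are:

- starting states $(i,i')\in[r]\times[M]$;
- pairs $(i,u)$, where $i\in[r]$ and $u$ is a word with $1\le|u|<T$;
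- $r$ output states and one sink.

Take $M$ so large that a $1-\varepsilon/2$ fraction of states are starting states. Skill $a$ sends $(i,i')$ to $(i,a)$, and sends $(i,u)$ to $(i,ua)$ if $|u|<T-1$. If $|u|=T-1$, it sends $(i,u)$ to an output state $h(i,ua)$. All other states go to the sink. Choose the values of $h$ independently and uniformly.

Then $z_w(i,i')=h(i,w)$, and $z_w$ sends every other state to the sink. A correct prediction therefore requires a previously seen task, a non-starting input, a demonstrated index $i$, or a lucky guess. These have total probability at most $m/D^T+\varepsilon/2+(d+1)/r$. ∎

### 3.2 For Diffuse Skills, Every Library That Fits Also Generalizes

**Assumption 3.2.**

**(i) Diffuse skills.** The $Dn$ values $z_a(y)$ are independent, and $\Pr[z_a(y)=y']\le K/n$ for all $a,y,y'$.

**(ii) Spread tasks.** For all skills $a,b$ and positions $t\ne t'$, a task $w\sim\mathcal P$ satisfies
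$$\Pr[w_t=a]\le K/D,\qquad \Pr[w_t=a,\ w_{t'}=b]\le\beta/D.$$

Condition (i) includes uniformly random lookup tables. It also lets an adversary confine each value $z_a(y)$ to its own set of $n/K$ states, for instance by running an arbitrary $K$-state automaton on the leading bits.

Condition (ii) holds for uniform tasks with $\beta=1/D$. It also allows correlated steps and, when $K\ge T$, a separate pool of skills for each position.

**Theorem 3.3.** *There is an absolute constant $c$ such that, for all $T,K$ and $\varepsilon\in(0,1)$, some $C\le(KT/\varepsilon)^{cT^3}$ has the following property. If Assumption 3.2 holds with $\beta\le1/C$, and if $n\ge\ln^2D$ and $m\ge CD$, then*

$$
\mathbb E_{z,S}\ \max_{F\in\mathcal F}\ \big(L_{\mathcal P}(F)-L_S(F)\big)\ \le\ \varepsilon .
$$

*The same holds for named tasks, where $\mathrm{err}(F,w)$ is defined using the single program $v=w$.*

For uniform tasks, the condition on $\beta$ says only that $D\ge C$. When $n<\ln^2D$, the capacity bound already gives $\tilde O(D)$ tasks.

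**Proof road map.** The proof is in Appendix A. We first show that on most correct computations, each table entry used by the truth is paired with a particular memory cell of the learner (Lemma A.2). Otherwise, a small sample of the learner's memory would predict too many independent entries of the skills.

This pairing lets us replace the library by a tag of constant size on each entry (Lemma A.3). The tags still contain order $Dn$ bits, which is too many for a union bound over tasks. We therefore reconstruct them from a small subset of the skills, and use the randomness of the other skills to eliminate the dependence on $n$ (Lemma A.4).

**Learning from examples.** The theorem yields a two-stage learner. It first chooses a library and one program per training task to minimize the empirical error. Given a new task, it then chooses the program that best fits the demonstrations.

**Corollary 3.4.** *Under the conditions of Theorem 3.3, let $d=\lceil T\ln(KD)/\varepsilon^2\rceil$. Suppose each training task supplies $N\ge n\ln(Kn)+d$ independent input-output pairs. Given $d$ demonstrations of a new task $w\sim\mathcal P$, this learner has expected error at most $3\varepsilon$.*

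Larger skills thus require more examples per training task, but neither more tasks nor more demonstrations.

### 3.3 The Number of Tasks Must Grow with $D$ and with $K$

**Proposition 3.5.** *Let the skills and tasks be uniform, and let $n\to\infty$ with all other parameters fixed.*

1. *If $m\le D/(4T)$, every learner given $d$ demonstrations has expected error at least $3/4-T/D-o(1)$, even with task names and CoT.*
2. *If $K\ge T$ and $m\le KD$, some library has $L_S(F)=0$ and $\mathbb E L_{\mathcal P}(F)\ge1-m/D^T-o(1)$.*

Both statements are proved in Appendix B, along with the corollary. For fixed depth and fixed small error, the task complexity is therefore $\Theta(D)$ with or without CoT.

## 4 Conclusion and Discussion

We determined how the number of training tasks scales with the number of skills under outcome supervision at bounded depth. It is of order $D^T$ for worst-case skills and of order $D$ for diffuse skills. In the second case, no restriction on the individual modules is needed: sharing them across compositions supplies the inductive bias.

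The result has limits. It controls average error over tasks, and it uses programs of the true length $T$. It is statistical and gives no efficient algorithm, so it is compatible with the observed failures of gradient training. Finally, $C$ is large, although $C=D^{o(1)}$ whenever $T^3\log(KT/\varepsilon)=o(\log D)$. We do not know whether $C$ can be polynomial in $T$ or linear in $K$.

## A Proof of Theorem 3.3

### A.1 Overview

We fix the parameters and discard a small set of atypical computations. We then carry out the three steps of the road map in Sections A.2–A.4.

**Standard facts.** The first two can be found in Mohri et al. (2018). Throughout, the $\xi_j$ are independent uniform signs.

- **(F1) Maximal inequality.** Suppose each of $X_1,\dots,X_M$ is a sum of independent centered variables, the $i$-th of which lies in an interval of length $c_i$. Then $\mathbb E\max_rX_r\le(\tfrac12\ln M\sum_ic_i^2)^{1/2}$.
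- **(F2) Rademacher averages.** For a finite class and an i.i.d. sample,
$$\mathbb E\max_g\Big(\tfrac1m\sum_jg(w_j)-\mathbb Eg\Big)\le2\,\mathbb E\max_g\tfrac1m\sum_j\xi_jg(w_j).$$
On any fixed sample, the Rademacher average of $\{\max_ig_i:g_i\in\mathcal G_i\}$ is at most the sum of those of the classes $\mathcal G_i$.
- **(F3) Concentration.** If events $\mathcal A,\mathcal B$ in a product probability space with at most $M$ coordinates are at Hamming distance at least $h$, then $\Pr[\mathcal A]\Pr[\mathcal B]\le e^{-h^2/M}$. This follows by applying both tails of the inequality of McDiarmid (1989) to the distance from $\mathcal A$.

**Parameters.** Set

$$
\Lambda=\lceil40K^2T^2/\varepsilon\rceil,\qquad \eta=KT^2/\Lambda\le\varepsilon/40,\qquad \delta=\Lambda^{-20T^2},\qquad k=\delta^{-14T},\qquad C=k^9 .
$$

**Two reductions.** If $n<k^4$, then $\ln|\mathcal F|=K^2Dn\ln(Kn)\le K^3k^8D$, and (F1) proves the theorem. We therefore assume $n\ge k^4$.

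By Jensen's inequality applied to subsamples, the expectation in the theorem is non-increasing in $m$. It thus suffices to treat $m=kD$.

**Entries, cells and runs.** An *entry* is a pair $(a,y)\in[D]\times[n]$, with value $z_a(y)$. A *cell* is a pair $(i,u)\in[KD]\times[Kn]$, with content $f_i(u)$.

A *run* is a pair $(j,x)\in[m]\times[n]$. It has states $y_0=x$ and $y_t=z_{w_{jt}}(y_{t-1})$, and it *reads* the entries $e_t=(w_{jt},y_{t-1})$. Let $z_{j,>t}$ be the composition of the skills of task $j$ after position $t$.

A training task is *good* if:

- its $T$ skills are distinct;
- it shares at most one skill with each other training task;
- each of its skills occurs in at most $\Lambda k$ training tasks.

A run is *regular* if its task is good and $|z_{j,>t}^{-1}(y_T)|\le\Lambda$ for $0\le t\le T$. Let $\omega$ be the fraction of runs that are not regular, and put

$$
W=\sum_{j\text{ good}}\big|\{(x,x'):z_{w_j}(x)=z_{w_j}(x')\}\big| .
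$$

Runs of one good task that read the same entry have the same output. Hence

$$
\text{each entry is read by at most }\Lambda\text{ regular runs per task, and by at most }\Lambda^2k\text{ in total.}\tag{1}
$$

**Lemma A.1 (Most runs are regular).** *The expected fraction of tasks that are not good is at most $3\eta$. Moreover, $\mathbb E\omega\le5\eta$ and $\Pr[W>\Lambda mn]\le\eta$.*

*Proof.* By union bounds and Markov's inequality, the three conditions on a task fail with probabilities at most $T^2\beta$, $kT^4\beta$ and $T(1+kTK)/(\Lambda k)$. Their sum is at most $3\eta$.

Fix a good task. Its state $y_t$ is independent of $z_{j,>t}$, and each step merges two distinct states with probability at most $K/n$. So $\mathbb E|z_{j,>t}^{-1}(y_T)|\le1+KT\le2KT$. By Markov's inequality, a run of this task is irregular with probability at most $2\eta$. The case $t=0$ gives $\mathbb EW\le2KTmn$, which proves the last claim. ∎

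### A.2 A library that fits must store the skills

Consider a library $F$ and programs $v_1,\dots,v_m$. Run $(j,x)$ also *reads* the at most $T$ cells used in evaluating $f_{v_j}(x)$. Call the run *live* if it is regular and $f_{v_j}(x)=z_{w_j}(x)$. Put $\theta=\Lambda^{-12T-3}$.

- A cell is *heavy* if more than $\Lambda^6k$ live runs read it, and *light* otherwise. There are at most $Tmn/(\Lambda^6k)\le Dn/\Lambda^5$ heavy cells.
- An entry and a light cell are *tied* if at least $\theta k$ live runs read both.
- A live run is *loose at $e$* if it reads the entry $e$ but no cell tied to $e$.
- An entry is *loose* if more than $k/\Lambda$ live runs are loose at it.

**Lemma A.2 (Few entries are loose).** *Fix $S$. With probability at least $1-\eta$ over the skills, every choice of $F,v_1,\dots,v_m$ has at most $Dn/\Lambda^3$ loose entries.*

*Proof.* Suppose some choice has more. We extract a short certificate that predicts many entries.

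**Step 1: Find disjoint runs.** Let $p=\Lambda^{-6}$ and $q=p^{-2T}$. For each loose entry $e$, greedily select $q$ runs that are loose at $e$, come from distinct tasks, and read pairwise disjoint sets of light cells.

To see that this is possible, note that a selected run excludes at most $\Lambda$ candidates from its own task, by (1). Each of its light cells is not tied to $e$, and so excludes fewer than $\theta k$ candidates. Finally, $q(\Lambda+T\theta k)\le2k/\Lambda^2<k/\Lambda$.

The selected tasks are good and share the skill of $e$, so their remaining skills are pairwise disjoint.

**Step 2: Sample.** Put each skill in a set $R$, and each light cell in a set $U$, independently with probability $p$. Add all heavy cells to $U$.

Call a loose entry $(a,y)$ *witnessed* if $a\notin R$ and one of its selected runs has all its other skills in $R$ and all its cells in $U$. By disjointness, this has probability at least
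$$(1-p)\big(1-(1-p^{2T})^q\big)\ge0.6 .$$
So with probability at least $1/5$, at least half of the loose entries are witnessed. The number of sampled cells exceeds $Dn/\Lambda^5$ with probability at most $K^2/\Lambda<1/5$. Some outcome therefore has $|U|\le M:=2Dn/\Lambda^5$ and at least $\ell:=\lceil Dn/(2\Lambda^3)\rceil$ witnessed entries.

**Step 3: Bound the probability of one certificate.** A certificate lists the programs, the set $R$, the set $U$ with its contents, and $\ell$ triples $(j,x,t)$. Each triple gives a witnessing run and the position of the witnessed entry.

Fix a certificate and condition on $(z_a)_{a\in R}$. Each triple then determines three things: the entry $e_t$, the learner's output $o$, and the set $z_{j,>t}^{-1}(o)$. For the certificate to arise from Step 2, the following must all hold:

- the $\ell$ entries are distinct and belong to skills outside $R$;
- each of the $\ell$ sets has size at most $\Lambda$;
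- the value of each entry lies in its set.

By Assumption 3.2(i), this has probability at most $(K\Lambda/n)^\ell$.

**Step 4: Count certificates.** Since $\ln D\le\sqrt n$ and $\sqrt n\ge k^2$, the number of choices of programs and of $R$ is at most
$$(KD)^{Tm}2^D\le e^{3kDT\sqrt n}\le e^\ell .$$
The number of choices of $U$ with its contents is at most
$$(eK^3Dn^2/M)^M\le n^{2M}\le n^{\ell/4}.$$
The triples can be chosen in at most $\binom{mnT}{\ell}\le(2eTk\Lambda^3)^\ell$ ways.

Since $2e^2KTk\Lambda^4\le k^2\le\sqrt n$, the union bound gives probability at most $n^{-\ell/4}\le\eta$. ∎

### A.3 Stored skills can be summarized by short tags

For a finite alphabet $\Sigma$, a *tagging* is a map $s:[D]\times[n]\to\Sigma$. Given predicates $\phi_\tau:\Sigma^T\to\{0,1\}$, define

$$
G_s(w)=\max_\tau\ \frac1n\sum_{x}\phi_\tau\big(s(e_1),\dots,s(e_T)\big),
$$

where $e_1,\dots,e_T$ are the entries read by task $w$ on input $x$.

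**Lemma A.3 (Reduction to tags).** *There are an alphabet $\Sigma$ with $\ln(2|\Sigma|)\le1/\delta$ and at most $\Lambda^{19T^2}$ predicates, depending only on $\Lambda$ and $T$, with the following property. On the event of Lemma A.2, every $F$ has a tagging $s$ such that*

$$
L_{\mathcal P}(F)-L_S(F)\le\frac1m\sum_jG_s(w_j)-\mathbb E_{\mathcal P}G_s+\omega+2\eta .
$$

*Proof.* Let $v_j$ attain $\mathrm{err}(F,w_j)$, and put $\Delta=\Lambda^{12T+10}$. By (1) and the definition of light cells, every entry and every cell has at most $T\Lambda^6/\theta\le\Delta$ ties.

**Step 1: Most live runs read only tied cells.** The number of runs that are loose at some entry is at most
$$Dn\cdot k/\Lambda+(Dn/\Lambda^3)\cdot\Lambda^2k=2mn/\Lambda .$$

Call two distinct entries *linked* if they are tied to a common cell. There are at most $Dn\Delta^2$ linked pairs. At most one good task can read both entries of a pair. By (1), at most $\Lambda Dn\Delta^2\le mn/\Lambda$ live runs read a linked pair.

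Call the remaining live runs *explained*. In an explained run, the $T$ entries are tied to $T$ distinct cells that the run reads. These are all of its cells. So every cell it reads is tied to one of its entries.

**Step 2: Most programs come from short lists.** Call module $i$ an *associate* of skill $a$ if at least $n/\Lambda^2$ entries of $a$ are tied to cells of $i$. Each skill has at most $\Lambda^2\Delta$ associates, which we list in a fixed order.

Suppose some module of $v_j$ is not an associate of any skill of $w_j$. By (1), task $j$ then has at most $T(n/\Lambda^2)\Lambda=Tn/\Lambda$ explained runs. We discard these runs.

A *template* is a sequence $\tau=((t_r,i_r))_{r\le T}$ of elements of $[T]\times[\Lambda^2\Delta]$. It turns a task $w$ into the program $\tau(w)$ whose $r$-th module is the $i_r$-th associate of $w_{t_r}$, provided these all exist. There are at most $(T\Lambda^2\Delta)^T\le\Lambda^{19T^2}$ templates. Every task that still has explained runs satisfies $v_j=\tau(w_j)$ for some $\tau$.

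**Step 3: Define exact tags.** Let $s^\circ(a,y)$ list the following:

- the states $y$ and $z_a(y)$;
- the associates of $a$;
- a record $(i,u,f_i(u))$ for each cell $(i,u)$ tied to $(a,y)$.

After padding with blanks, this is a string of length $H=2+\Lambda^2\Delta+3\Delta$.

The predicate $\phi_\tau$ reads $v=\tau(w)$, $y_0$ and $y_T$ from the $T$ tags. It accepts if $v$ is defined and the tags contain records
$$(v_1,u_0,u_1),\ (v_2,u_1,u_2),\ \dots,\ (v_T,u_{T-1},u_T)$$
with $u_0=y_0$ and $u_T=y_T$.

For any task and input, acceptance implies $f_{\tau(w)}(x)=z_w(x)$. Since $\tau(w)$ does not depend on $x$,
$$\mathbb E_{\mathcal P}G_{s^\circ}\le1-L_{\mathcal P}(F).$$
Conversely, if $v_j=\tau(w_j)$, then $\phi_\tau$ accepts every explained run of task $j$. Therefore
$$\frac1m\sum_jG_{s^\circ}(w_j)\ge1-L_S(F)-\omega-\frac{T+3}{\Lambda}.$$

**Step 4: Hash.** The predicates test only blanks and equalities between symbols. Apply one uniformly random map into $[Q]$, with $Q=\Lambda(TH)^2$, to all non-blank symbols.

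For any task and input, the at most $TH$ symbols involved have a collision with probability at most $1/(2\Lambda)$. Without a collision, no predicate changes its value. So some hash changes the two averages in Step 3 by at most $1/\Lambda$ in total.

The resulting tagging has $|\Sigma|=(Q+1)^H$, and $\ln(2|\Sigma|)\le H^2\le\Lambda^{24T+26}\le1/\delta$. Since $(T+4)/\Lambda\le2\eta$, the lemma follows.

For named tasks, replace Step 2 by declaring $a$ to be its own only associate and keeping the single template with $\tau(w)=w$. ∎

### A.4 Short tags cannot memorize tasks

Fix $S$ and one predicate $\phi$. We allow a separate tagging at each position, $s=(s_1,\dots,s_T)$, which only enlarges the class. Define

$$
V(s)=\frac1{mn}\sum_{j\text{ good}}\xi_j\sum_x\phi\big(s_1(e_1),\dots,s_T(e_T)\big).
$$

**Lemma A.4.** $\ \mathbb E_{z,\xi}\big[\mathbf 1\{W\le\Lambda mn\}\max_sV(s)\big]\le6\delta$.

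*Proof.* Fix $\xi$. In this proof, let $p=\delta^6$ and $\lambda=\ln(2|\Sigma|)\le1/\delta$.

Let $\mu_{j,t}(y)$ count the runs of task $j$ with $y_{t-1}=y$. Merged runs stay merged, so for each $t$,
$$\sum_{j\text{ good}}\sum_y\mu_{j,t}(y)^2\le W.\tag{2}$$

**Step 1: Rebuild one layer from a sample.** Assume $W\le\Lambda mn$, and fix $s$ and $t$. Grouping runs by their $t$-th entry gives

$$
mnV(s)=\sum_{a,y}Y_{a,y}\big(s_t(a,y)\big),\qquad Y_{a,y}(\sigma)=\sum_{j\text{ good}:\,w_{jt}=a}Y_{j,y}(\sigma).
$$

Here $Y_{j,y}(\sigma)$ is the signed contribution of the runs of task $j$ with $y_{t-1}=y$, when their $t$-th tag is set to $\sigma$. It does not depend on $s_t$, and $|Y_{j,y}(\sigma)|\le\mu_{j,t}(y)$.

Put each skill in $R_t$ independently with probability $p$. Define $\hat Y_{a,y}$ by keeping only the tasks whose other $T-1$ skills lie in $R_t$, and multiplying by $p^{-(T-1)}$. This estimate is unbiased. For fixed $a$, the tasks are kept independently, because their other skills are disjoint. By (F1), Cauchy–Schwarz and (2),

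$$
\frac1{mn}\sum_{a,y}\mathbb E\max_\sigma\big|\hat Y_{a,y}(\sigma)-Y_{a,y}(\sigma)\big|\le\frac{p^{-T}\sqrt{\lambda DnW}}{mn}\le p^{-T}\sqrt{\lambda\Lambda/k}\le\frac{\delta}{6T}.
$$

By Markov's inequality, some $R_t$ has $|R_t|\le3pD$ and normalized total deviation at most $\delta/(2T)$. Replace each $s_t(a,y)$ by the first maximizer of $\hat Y_{a,y}$. This lowers $V$ by at most $\delta/T$.

The new tag has the form $\Phi_{t,a}(y,z_a(y))$. The function $\Phi_{t,a}$ is determined by $R_t$, the current tags on the skills in $R_t$, and the maps $(z_b)_{b\in R_t}$.

**Step 2: Rebuild all layers.** Apply Step 1 for $t=1,\dots,T$ in turn. Call the list of the sets $R_t$, each with the tags on its skills at that moment, a *seed*. Put $\alpha=\delta^4/(\Lambda^4T^2)$. The number of possible seeds is at most
$$2^{DT}|\Sigma|^{3pT^2Dn}\le e^{\alpha Dn/2}.$$

For a seed, let $R=\bigcup_tR_t$ and

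$$
V'=\frac1{mn}\sum_{\substack{j\text{ good}\\ w_j\text{ avoids }R}}\xi_j\sum_x\phi\big(\Phi_{1,w_{j1}}(y_0,y_1),\dots,\Phi_{T,w_{jT}}(y_{T-1},y_T)\big).
$$

At most $3pTD\cdot\Lambda k\le\delta m$ good tasks meet $R$. Thus, whenever $W\le\Lambda mn$,

$$
\max_sV(s)\le\max_{\text{seeds}}V'+2\delta.\tag{3}
$$

**Step 3: Bound the mean for a fixed seed.** Condition on $(z_b)_{b\in R}$, which fixes all the functions $\Phi_{t,a}$. Let $\bar V$ be the conditional mean of $V'$. Define

$$
\rho(\xi)=\max\ \frac1m\sum_{j\text{ good}}\xi_j\,\phi\big(c_1(w_{j1}),\dots,c_T(w_{jT})\big)\prod_t\mathbf 1\{w_{jt}\in B_t\},
$$

where the maximum is over all maps $c_t:[D]\to\Sigma$ and sets $B_t\subseteq[D]$. This quantity is nonnegative and does not involve the states. It has $(2|\Sigma|)^{DT}$ candidates, so (F1) gives
$$K^T\,\mathbb E_\xi\rho\le K^T\sqrt{2T\lambda/k}\le\delta.\tag{4}$$

Put $\pi_a(y,y')=n\Pr[z_a(y)=y']\in[0,K]$. Consider a good task that avoids $R$, with a uniform input. Its path $(y_0,\dots,y_T)$ has density $\prod_t\pi_{w_{jt}}(y_{t-1},y_t)$ relative to the uniform law on $[n]^{T+1}$. We can therefore write $\bar V$ as an average over one uniform sequence $(y_0,\dots,y_T)$ shared by all tasks.

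Fix that sequence and set $c_t(a)=\Phi_{t,a}(y_{t-1},y_t)$. Form $B_t$ by including each $a\notin R$ independently with probability $\pi_a(y_{t-1},y_t)/K$. The integrand is then $K^T$ times an average of candidates for $\rho$. Hence $\bar V\le K^T\rho(\xi)$.

**Step 4: Prove concentration.** Keep the same conditioning, and consider the events
$$\mathcal A=\{V'\le\bar V+\delta\},\qquad\mathcal B=\{V'>\bar V+2\delta,\ W\le\Lambda mn\}.$$
Since $|V'|\le1$, Markov's inequality gives $\Pr[\mathcal A]\ge\delta/3$.

Let $z\in\mathcal B$ and $z'\in\mathcal A$ differ in $h$ entries. Let $\mu_e$ count the runs of good tasks that read $e$ under $z$. Each entry is used by at most $\Lambda k$ good tasks, so Cauchy–Schwarz and (2) give
$$\sum_e\mu_e^2\le\Lambda kTW\le\Lambda^2kTmn.$$
A run that avoids the $h$ changed entries under $z$ has the same path under $z'$, and so makes the same contribution to $V'$. Therefore
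$$\delta mn\le\sum_{e\text{ changed}}\mu_e\le\sqrt{h\Lambda^2kTmn},$$
which gives $h\ge\delta^2Dn/(\Lambda^2T)$. By (F3), $\Pr[\mathcal B]\le(3/\delta)e^{-\alpha Dn}$.

**Step 5: Take a union bound.** The probability that $\mathcal B$ occurs for some seed is at most $(3/\delta)e^{-\alpha Dn/2}\le\delta$, because $n\ge k^4$. Otherwise, (3) and Step 3 give $\max_sV(s)\le K^T\rho(\xi)+4\delta$ whenever $W\le\Lambda mn$. Since $V\le1$, averaging over $\xi$ and using (4) completes the proof. ∎

### A.5 Combining the lemmas

Apply Lemmas A.1–A.3, and then (F2) for each fixed $z$. This gives

$$
\mathbb E\max_F\big(L_{\mathcal P}(F)-L_S(F)\big)\le8\eta+2\,\mathbb E\max_s\frac1m\sum_j\xi_jG_s(w_j).
$$

In the last expectation, tasks that are not good contribute at most $3\eta$, and the event $W>\Lambda mn$ contributes at most $\eta$. By the second part of (F2) and Lemma A.4, the rest is at most $\Lambda^{19T^2}\cdot6\delta\le\eta$. The total is at most $18\eta\le\varepsilon$. ∎

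## B Proofs of Corollary 3.4 and Proposition 3.5

**Corollary 3.4.** The true skills and words fit all the training examples, so the minimum empirical error is zero. The logarithm of the number of choices of $(F,v_1,\dots,v_m)$ is
$$K^2Dn\ln(Kn)+mT\ln(KD)\le\varepsilon^2mN.$$
By (F1), the learned library satisfies $\mathbb EL_S(\hat F)\le\varepsilon$. Theorem 3.3 then gives $\mathbb EL_{\mathcal P}(\hat F)\le2\varepsilon$. By (F1) again, choosing among $(KD)^T$ programs from $d$ demonstrations adds at most $\varepsilon$. ∎

**Proposition 3.5.** Let $(u,x)\ne(u',x')$, where the words $u,u'$ have equal length at most $T$. Reveal entries as the two paths need them. If every newly revealed value differs from all earlier states, the paths end at different states. Hence

$$
\Pr[z_u(x)=z_{u'}(x')]\le(2T+2)^2/n=o(1).\tag{5}
$$

*Part 1.* With probability at least $3/4-T/D$, the last skill of the new task occurs neither in training nor earlier in that task. The demonstrations reveal at most $d$ of its entries. By (5), the query reads a different entry with probability $1-o(1)$. That entry's value is uniform given the learner's information.

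*Part 2.* Identify $Tn$ of the learner's states with $\mathbb Z_T\times[n]$, so that $[n]$ corresponds to $\{0\}\times[n]$. Let module $j$ send $(0,x)$ to $(1,z_{w_j}(x))$, and send $(t,y)$ to $(t+1,y)$ for $t\ne0$. Let it fix all other states, and pad the library with repeated modules.

Every program then computes the training task of its first module, so $L_S(F)=0$. A new task differs from all training tasks with probability at least $1-m/D^T$. In that case, (5) shows that its expected agreement with the best of them is $o(1)$. ∎
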